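\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Holder}{H\"{o}lder}

\title{On the \Holder{} Stability of Planar Multisets:\\ The Wasserstein Plane Is Not Snowflake Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation is \Holder{} stable if it preserves distances up to fixed powers. Andoni, Naor and Neiman showed that multisets of points in $\RR^3$, compared by the $2$-Wasserstein distance, can represent the square root of every finite metric almost isometrically. They asked whether points in the plane suffice, up to constant distortion.

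We show that they do not, and that changing the exponent does not help. For $1\le p\le 2$ and $0<\theta\le1$, there are $N$-point metrics whose $\theta$-th power needs distortion $(\log N)^{\theta^2/(2p)-o(1)}$ in the $p$-Wasserstein space over $\RR^2$. We also show that no model which maps multisets in $\RR^3$ to multisets in $\RR^2$ is upper-\Holder{} and lower-\Holder{} in expectation for the $2$-Wasserstein distance, with constants independent of the multiset size. The proof replaces the Wasserstein distance by a weighted transport norm adapted to the data. We control this norm through a frame for the Dirichlet energy of an arbitrary planar weight, with bounds that do not depend on the weight.
\end{abstract}

\section{Introduction}

Davidson and Dym \cite{DD} proposed to measure how well a multiset or graph network separates its inputs by its \Holder{} exponents with respect to Wasserstein-type metrics. They showed that summation-based models lose a power of the distance, while sorting-based models are bi-Lipschitz in expectation. The constants in such results depend on the size of the multisets. It is natural to ask which \Holder{} guarantees survive when the size is unbounded.

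The answer depends on the dimension of the features. In dimension one, sorting identifies the $p$-Wasserstein distance with an $\ell_p$ distance. In dimension three, the Wasserstein geometry is as complicated as possible from the \Holder{} point of view: for $p>1$, the $1/p$-th power of \emph{every} finite metric embeds almost isometrically in the Wasserstein space $\PP_p(\RR^3)$. This is the snowflake universality theorem of Andoni, Naor and Neiman \cite{ANN}. It rules out size-independent \Holder{} guarantees for all models with Euclidean outputs.

Dimension two was left open. Section 1.5 of \cite{ANN} asks whether the square root of every finite metric embeds in $\PP_2(\RR^2)$ with bounded distortion, and Remark 11 there asks the same for $\PP_1(\RR^2)$. As explained in \cite{ANN}, a negative answer for $\PP_2(\RR^2)$ also implies that $\PP_1(\RR^2)$ is not bi-Lipschitz universal, which was asked by Bourgain \cite{Bo}.

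\paragraph{Main results: multisets}
We answer both snowflake questions negatively. For $1\le p\le2$, the space $\PP_p(\RR^2)$ is not snowflake universal for \emph{any} exponent (Corollary \ref{cor:snow} and Table \ref{tab}). This follows from one inequality (Theorem \ref{thm:main}): an upper-\Holder{} map from a high-dimensional $\ell_\infty$ cube to planar multisets nearly identifies typical opposite points on opposite faces. Since the inequality is an average, it also applies to random models. It shows that three-dimensional features cannot be stably reduced to two-dimensional ones, whatever the architecture, output size and exponents (Corollary \ref{cor:models}).

\paragraph{Main results: planar transport}
The main tool is a Grothendieck-type inequality for transport in the plane with an arbitrary weight (Theorem \ref{thm:planar}). Its constant does not depend on the weight, which lets us treat $p>1$. The constant grows only logarithmically in the number of vectors, which lets us treat every \Holder{} exponent.

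\begin{table}[h]
\centering
\caption{Is $\PP_p(\RR^d)$ $\theta$-snowflake universal?}\label{tab}
\begin{tabular}{l|l|l}\hline
Space & Answer & Source\\\hline
$d\ge3$, $p>1$ & yes, for all $\theta\le1/p$ & \cite{ANN}\\
$d=2$, $1\le p\le2$ & \textbf{no, for all $\theta>0$} & Corollary \ref{cor:snow}\\
$d=2$, $p>2$ & \textbf{no, for all $\theta>1-2/p$} & Corollary \ref{cor:snow}\\\hline
\end{tabular}
\end{table}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm and $\langle f,\mu\rangle=\int f\,d\mu$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\approx b$ means $a\lesssim b\lesssim a$. In Section \ref{sec:multi} and Appendix \ref{app:multi}, constants may depend on $p$.

\section{General framework}

For finite measures $\mu,\nu$ on $\RR^d$ of equal mass, let
\[
W_p(\mu,\nu)^p=\inf_\pi\int|a-b|^p\,d\pi(a,b),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The space $\PP_p(\RR^d)$ consists of the probability measures with finite $p$-th moment. We identify a multiset with its counting measure, so that $W_p^p$ is the cost of an optimal matching. We write $\mathcal S_{=n}(\Omega)$ for the multisets of $n$ points in $\Omega$.

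\begin{definition}[\cite{DD}]
Let $f(x;w)$ be a map between metric spaces which depends on a random parameter $w$. It is \emph{uniformly $\beta$ upper-\Holder{}} with constant $L$ if $d(f(x;w),f(x';w))\le L\,d(x,x')^\beta$ for all $x,x',w$. It is \emph{$\alpha$ lower-\Holder{} in expectation} with constant $c>0$ if $\EE_w\,d(f(x;w),f(x';w))^p\ge c^p\,d(x,x')^{\alpha p}$ for all $x,x'$.
\end{definition}

\begin{definition}[\cite{ANN}]
For $0<\theta\le1$, the \emph{$\theta$-snowflake} of a metric space $(X,d)$ is $(X,d^\theta)$. A map has \emph{distortion} at most $D$ if, after rescaling, it multiplies every distance by a factor in $[1,D]$. A metric space is \emph{$\theta$-snowflake universal} if the $\theta$-snowflakes of all finite metric spaces embed in it with uniformly bounded distortion.
\end{definition}

\section{\Holder{} stability of planar multisets}\label{sec:multi}

\textbf{Standing assumptions:} In this section $p\ge1$, $k\ge3$, and $\GG_k=\{0,\frac1k,\ldots,1\}^k$ carries the $\ell_\infty$ metric. A map $F$ on $\GG_k$ is extended to $\RR^k$ by rounding each coordinate to the nearest grid value. We write $x^{j,t}$ for the vector $x$ with its $j$-th coordinate replaced by $t$. For $0<\beta\le1$ put
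\[
\gamma(\beta)=\frac\beta2-\max\Big\{0,\frac12-\frac1p\Big\}.
\]
Thus $\gamma(\beta)=\beta/2$ when $p\le2$.

\begin{theorem}\label{thm:main}
Assume $\gamma=\gamma(\beta)>0$. Let $F$ map $\GG_k$ to $\PP_p(\RR^2)$, or to $\mathcal S_{=m}(\RR^2)$ for some $m$. Assume $W_p(F(x),F(y))\le L\|x-y\|_\infty^\beta$ for all $x,y\in\GG_k$. Then
\[
\frac1k\sum_{j=1}^k\int_{[0,1]^k}W_p\big(F(x^{j,0}),F(x^{j,1})\big)^p\,dx\ \lesssim\ L^p\Big(\frac{\log k}{k^{\gamma}}\Big)^{\beta}.
\]
\end{theorem}

Every pair of grid points on the left is at distance one. Since $\GG_k$ has $N=(k+1)^k$ points, we have $k=(\log N)^{1-o(1)}$, and the next statement follows.

\begin{corollary}\label{cor:snow}
If $\gamma(\theta)>0$, every embedding of the $\theta$-snowflake of $\GG_k$ in $\PP_p(\RR^2)$ has distortion at least $(\log N)^{\theta\gamma(\theta)/p-o(1)}$. In particular:
\begin{enumerate}
\item For $1\le p\le2$, the space $\PP_p(\RR^2)$ is not $\theta$-snowflake universal for any $\theta\in(0,1]$.
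\item For $2<p<3$, it is not $1/p$-snowflake universal.
\end{enumerate}
\end{corollary}

Together with the theorem of \cite{ANN}, Theorem \ref{thm:main} separates dimensions two and three.

\begin{corollary}\label{cor:models}
Let $1\le p\le2$, $q>1$ and $\alpha,\beta>0$. There is no sequence of parametric models
\[
f_n(\cdot\,;w):\big(\mathcal S_{=n}([0,1]^3),W_q\big)\to\big(\mathcal S_{=m(n)}(\RR^2),W_p\big),\qquad n=1,2,\ldots,
\]
which are uniformly $\beta$ upper-\Holder{} and $\alpha$ lower-\Holder{} in expectation with constants independent of $n$. The same holds for models with any number of planar output multisets, compared by the $\ell_p$ sum of their $W_p$ distances.
\end{corollary}

\paragraph{Proof idea: linearize, then smooth.}
The $W_p$ distance of one pair is certified by a function whose gradient is at most a multiple of $r^{p-1}$. Here $r$ is a Lipschitz function that records how far mass moves near each point. Averaging the functions $r$ of the $k$ coordinate directions gives one weight on the plane, and $F$ is upper-\Holder{} in the transport norm of this weight.

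We then smooth $F$. Its derivative in a diagonal direction $\eps\in\{\pm1\}^k$ has norm of order $k^{(1-\beta)/2}$. For $p\le2$, Theorem \ref{thm:planar} shows that the coordinate derivatives, tested against the certificates, are on average smaller by a factor $\sqrt k/\log k$. The details are in Appendix \ref{app:multi}.

\section{A weighted transport inequality in the plane}

Let $H\ge0$ be continuous on $\RR^2$. For a finitely supported signed measure $\mu$ of total mass zero, define the seminorm
\[
\|\mu\|_H=\inf\Big\{\sum_i|m_i|\int_{[a_i,b_i]}H\ :\ \mu=\sum_im_i(\delta_{a_i}-\delta_{b_i})\Big\}.
\]
The sums are finite and the integrals are with respect to length. If $f$ is locally Lipschitz and $|\nabla f|\le H$ almost everywhere, then $|\langle f,\mu\rangle|\le\|\mu\|_H$.

\begin{theorem}\label{thm:planar}
Let $k\ge3$. Let $f_1,\ldots,f_k$ be locally Lipschitz functions on $\RR^2$ with $\sum_j|\nabla f_j|^2\le H^2$ almost everywhere. For all finitely supported signed measures $\mu_1,\ldots,\mu_k$ of mass zero,
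\[
\sum_{j=1}^k\langle f_j,\mu_j\rangle\ \lesssim\ \log k\cdot\EE_{\eps\in\{\pm1\}^k}\Big\|\sum_{j=1}^k\eps_j\mu_j\Big\|_H .
\]
\end{theorem}

With $\sqrt k$ in place of $\log k$, this is the Cauchy--Schwarz inequality. No constant $k^{o(1)}$ is possible in $\RR^3$, since Appendix \ref{app:multi} would then contradict \cite{ANN}.

\paragraph{Proof idea: a frame adapted to a convex function.}
The optimal flows determine a conductivity on the plane, which may be arbitrarily degenerate. In harmonic coordinates it becomes the cofactor matrix of the Hessian of a convex function $\psi$ (Appendix \ref{app:energy}). Parallelograms on which $\psi$ is nearly affine satisfy Poincar\'e and Hardy inequalities with absolute constants (Appendices \ref{app:convex} and \ref{app:refine}).

We arrange such parallelograms in a tree, and show that bump functions on them detect a fixed fraction of the energy. The gradients of the bumps are orthogonal to the gradients of the two coordinate functions, so they behave like martingale differences. Two applications of a martingale inequality, one for each coordinate, give the factor $\log k$ (Appendix \ref{app:frame}).

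\section{Related work}

\paragraph{Stability of multiset models}
Summation models are not bi-Lipschitz \cite{Am}, while sorting models are \cite{BHS}. Their distortion necessarily grows with the multiset size \cite{DW}. Bi-\Holder{} embeddings of large subsets of Wasserstein spaces into Banach spaces are studied in \cite{LM}. These results concern linear targets, whereas our target is itself a Wasserstein space.

\paragraph{Planar transport and cotype}
The space $\PP_1(\RR^2)$ does not embed in $L_1$ \cite{NS}, and the sharp rate for grids is known \cite{GO}. Dilworth, Johnson, Kutzarova, Ostrovskii and Speckhofer \cite{DJ} proved uniform cotype $2$ for transportation cost spaces on Laakso graphs and on a larger class of graphs built by series and parallel joins. Finite cotype alone does not exclude snowflake universality. Cheng and Liu \cite{CL} showed that the transportation cost space of any $\theta$-snowflake has cotype $q$ for all $q>2/(1-\theta)$.

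\paragraph{Borrowed ideas}
Our smoothing step is a variant of the smoothing and approximation scheme for metric cotype \cite{MN,GMN}. Planar harmonic coordinates are studied in \cite{AN}, and their relation to convex potentials in \cite{DDO,BCLR}. The resulting operator is the linearized Monge--Amp\`ere operator. Its classical theory \cite{CG} makes assumptions on the Monge--Amp\`ere measure which are not available here. Our parallelograms are a form of Macbeath regions \cite{Ma}. The lower frame bound uses Jackson and Bernstein inequalities in the spirit of Marchaud's inequality \cite{DL}, and the upper bound uses martingale cotype \cite{Pi,BCL}.

\section{Summary and Limitations}

For $1\le p\le2$, planar multisets cannot represent all finite metrics in a \Holder{} stable way, for any choice of exponents. Hence, for $1<p\le2$, three is the smallest feature dimension in which snowflake universality occurs.

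We do not know the optimal power of $\log N$ in Corollary \ref{cor:snow}. For $p>2$, the exponents $\theta\le1-2/p$ remain open, and these include $\theta=1/p$ when $p\ge3$. Because of the logarithm in Theorem \ref{thm:planar}, our argument does not cover arbitrary moduli of continuity.

\appendix

\section{Multiset stability proofs}\label{app:multi}

This appendix deduces the results of Section \ref{sec:multi} from Theorem \ref{thm:planar}. The remaining appendices prove Theorem \ref{thm:planar}.

\begin{lemma}\label{lem:lin}
Let $\mu,\nu$ be finitely supported measures of equal mass.
\begin{enumerate}
\item There are a $1$-Lipschitz function $r\ge0$ and a locally Lipschitz function $f$ such that
\[
\|r\|_{L^p(\mu)}\le W_p(\mu,\nu),\qquad|\nabla f|\lesssim r^{p-1},\qquad\langle f,\nu-\mu\rangle\ge W_p(\mu,\nu)^p.
\]
\item For every $1$-Lipschitz $r\ge0$, with $W=W_p(\mu,\nu)$,
\[
\|r\|_{L^p(\nu)}\le\|r\|_{L^p(\mu)}+W,\qquad\|\mu-\nu\|_{r^{p-1}}\le W\big(\|r\|_{L^p(\mu)}+W\big)^{p-1}.
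\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal coupling. By linear programming duality, there are functions $\phi_0,\phi_1$ on the two supports with $\phi_1(b)-\phi_0(a)\le|a-b|^p$, and with equality on $\operatorname{supp}\pi$. Put
\[
f(x)=\min_{a\in\operatorname{supp}\mu}\big(\phi_0(a)+4^p|x-a|^p\big),\qquad r(x)=\min_{(a,b)\in\operatorname{supp}\pi}\big(|x-a|+|a-b|\big).
\]
We have $f\le\phi_0$ on $\operatorname{supp}\mu$ and $f\ge\phi_1$ on $\operatorname{supp}\nu$. Also $r(a)\le|a-b|$ on $\operatorname{supp}\pi$. This gives the first and third inequalities of part 1.

Let $a'$ attain the minimum in $f(x)$, and let $(a,b)\in\operatorname{supp}\pi$. Then
\[
4^p|x-a'|^p\le4^p|x-a|^p+\phi_0(a)-\phi_0(a')\le4^p|x-a|^p+|a'-b|^p.
\]
Taking $p$-th roots gives $3|x-a'|\le5|x-a|+|a-b|$. Hence $|x-a'|\le2r(x)$, which bounds $\nabla f$.

For part 2, note that $r\le r(a)+|a-b|$ on $[a,b]$. Integrate against $\pi$ and apply the Minkowski and \Holder{} inequalities.
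\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling and approximation, assume that $L=1$ and that the values of $F$ are finitely supported. They are at mutual distance at most $1$, and $W_p(F(y),F(y'))\le(\|y-y'\|_\infty+1/k)^\beta$ for all $y,y'\in\RR^k$.

\textbf{Part 1: A common weight.} Fix $x\in[0,1]^k$. Let $r_j,f_j$ be given by Lemma \ref{lem:lin} for the pair $F(x^{j,0}),F(x^{j,1})$. We choose them to depend only on this pair, so they do not depend on $x_j$. The function $\bar r=(\frac1k\sum_jr_j^p)^{1/p}$ is $1$-Lipschitz. By the lemma, each $r\in\{r_1,\ldots,r_k,\bar r\}$ has norm at most $2$ in $L^p(F(y))$ for every $y$. Therefore
\begin{equation}\label{eq:holderH}
\|F(y)-F(y')\|_{r^{p-1}}\lesssim(\|y-y'\|_\infty+1/k)^\beta .
\end{equation}
Comparing the exponents $2(p-1)$ and $p$ also gives
\begin{equation}\label{eq:grad}
\Big(\sum_j|\nabla f_j|^2\Big)^{1/2}\lesssim k^{\max\{1/2,\,1-1/p\}}\,\bar r^{\,p-1}.
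\end{equation}

\textbf{Part 2: Smoothing.} Let $k^{-1/2}\le s\le1$. Fix a probability density on $[-1,1]$ which is the square of a smooth compactly supported function. Let $\vartheta$ be the density of $k$ independent samples from it, multiplied by $s$, and put $\widetilde F=F*\vartheta$. Under $\vartheta$, the functions $\partial_j\vartheta/\vartheta$ are independent, with mean zero and variance $O(s^{-2})$. So the derivative in any direction $\eps\in\{\pm1\}^k$ satisfies $\|\partial_\eps\vartheta\|_{L^1}\lesssim1/t$, where $t=s/\sqrt k\ge1/k$.

Let $F_t(y)=\frac1t\int_0^tF(y+\tau\eps)\,d\tau$. Then
\[
\partial_\eps\widetilde F=\frac{F(\cdot+t\eps)-F}{t}*\vartheta+(F-F_t)*\partial_\eps\vartheta ,
\]
and \eqref{eq:holderH} gives $\|\partial_\eps\widetilde F(x)\|_{\bar r^{p-1}}\lesssim t^{\beta-1}$. The measures $\partial_j\widetilde F(x)$ are finitely supported and have mass zero. Theorem \ref{thm:planar} and \eqref{eq:grad} yield
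\begin{equation}\label{eq:deriv}
\frac1k\sum_j\langle f_j,\partial_j\widetilde F(x)\rangle\lesssim s^{\beta-1}k^{-\gamma}\log k .
\end{equation}

\textbf{Part 3: Integration.} Since $f_j$ does not depend on $x_j$,
\[
\int_0^1\langle f_j,\partial_j\widetilde F(x)\rangle\,dx_j=\langle f_j,\widetilde F(x^{j,1})-\widetilde F(x^{j,0})\rangle\ge W_p\big(F(x^{j,0}),F(x^{j,1})\big)^p-Cs^\beta .
\]
The inequality uses \eqref{eq:holderH} with $r=r_j$ to replace $\widetilde F$ by $F$. Integrating \eqref{eq:deriv} over the cube bounds the average in the theorem by $C(s^\beta+s^{\beta-1}k^{-\gamma}\log k)$. Take $s=k^{-\gamma}\log k$. If this exceeds $1$, the theorem is trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:models}]
Theorem 1 of \cite{ANN} states that, for $q>1$, the $1/q$-snowflake of every finite metric space embeds in $\PP_q(\RR^3)$ with distortion arbitrarily close to $1$. Apply it to $\GG_k$, and approximate the images by uniform measures on multisets of a common size. Repeat all points equally often to reach a large size $n$, multiply them by $n^{-1/q}$, and translate. We obtain $\iota:\GG_k\to\mathcal S_{=n}([0,1]^3)$ with
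\[
\|x-y\|_\infty^{1/q}\le W_q(\iota(x),\iota(y))\le2\|x-y\|_\infty^{1/q}.
\]
Apply Theorem \ref{thm:main} to $f_n(\iota(\cdot);w)$ with exponent $\min\{1,\beta/q\}$, and take the expectation over $w$. The left side is at least $c^p$, while the right side tends to zero as $k\to\infty$.

Several output multisets can be merged into one by translating them far apart. On the finite set $\iota(\GG_k)$, their costs $W_p^p$ then add.
\end{proof}

\section{Reduction to an energy inequality}\label{app:energy}

From now on, $\psi$ is a smooth function on $\RR^2$ whose Hessian lies between two positive multiples of the identity. \emph{No implied constant depends on $\psi$ or on these multiples.} Let $\sigma=(\det D^2\psi)(D^2\psi)^{-1}$. Its rows are divergence free, so $\dv(\sigma\nabla g)=\operatorname{tr}(\sigma D^2g)$. Put
\[
\Gamma(g,h)=\sigma\nabla g\cdot\nabla h,\qquad\Gamma(g)=\Gamma(g,g),\qquad E(g;A)=\int_A\Gamma(g),\qquad E(g)=E(g;\RR^2).
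\]

There is a multiset $\mathcal E$ of $O(k^2)$ vectors in $\{\pm1\}^k$ whose coordinates are unbiased and $4$-wise independent under the uniform distribution \cite{ABI}. Comparing the second and fourth moments gives
\begin{equation}\label{eq:khin}
|a|\le\sqrt3\;\EE_{\eps\in\mathcal E}|a\cdot\eps|,\qquad a\in\RR^k.
\end{equation}

\begin{proposition}\label{prop:energy}
Let $\mu_j$ and $V_\eps$ be smooth compactly supported functions and vector fields, with $\dv V_\eps=\sum_j\eps_j\mu_j$ for $\eps\in\mathcal E$. For compactly supported Lipschitz functions $f_j$,
\[
\sum_j\int f_j\mu_j\lesssim\log k\,\Big(\sum_jE(f_j)\Big)^{1/2}\Big(\int\big(\EE_{\mathcal E}|\sigma^{-1/2}V_\eps|\big)^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:planar} from Proposition \ref{prop:energy}]
We first show that the proposition remains true with $\sigma$ replaced by $\omega I$, for any smooth positive doubly periodic function $\omega$. Let $X(x)=x+\text{(periodic)}$ solve $\dv(\omega\nabla X_i)=0$ for $i=1,2$. The critical points of a nonconstant solution of this equation are isolated and have negative index \cite{HW}. For $e\ne0$, the gradient of $e\cdot X$ is periodic, so by the Poincar\'e--Hopf theorem it has no zeros. Thus $X$ is a proper local diffeomorphism of $\RR^2$, and hence a diffeomorphism.

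The matrix $\sigma=(\omega\,DX\,DX^T/|\det DX|)\circ X^{-1}$ is symmetric, uniformly elliptic and divergence free. Its cofactor matrix is symmetric with curl-free rows, so it is a Hessian $D^2\psi$. Now replace $f$ by $f\circ X^{-1}$, push the measures forward, and replace $V$ by $(DX\,V/|\det DX|)\circ X^{-1}$. This preserves the divergence relations and all three integrals in the proposition, which proves the claim.

Let $H,f_j,\mu_j$ be as in the theorem. For each $\eps\in\mathcal E$, choose a nearly optimal representation of $\sum_j\eps_j\mu_j$ by segments. Cut off the $f_j$ outside a disc containing all segments, and enlarge $H$ there. By adding a small constant, assume $H>0$. Mollify the flows along the segments and the measures $\mu_j$ with the same kernel. This gives smooth $V_\eps$ and $\mu_j'$ with $\dv V_\eps=\sum_j\eps_j\mu_j'$.

Put $\bar V=\EE_{\mathcal E}|V_\eps|$. Choose $\omega$ with $\bar V/H+\eta\le\omega\le\bar V/H+2\eta$ on a disc containing all supports. Letting $\eta\to0$ in the claim gives
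\[
\sum_j\int f_j\mu_j'\lesssim\log k\int H\bar V .
\]
Shrinking the mollifier proves the theorem with the average taken over $\mathcal E$. Finally, multiply $\mathcal E$ coordinatewise by a uniformly random sign vector and take the expectation.
\end{proof}

\section{Balanced parallelograms}\label{app:convex}

We may change coordinates affinely, add an affine function to $\psi$, or multiply $\psi$ by a positive number. Each operation multiplies all measures $\Gamma(g)\,dx$ by one common constant. We use these normalizations freely.

A parallelogram $Q$ has a center $x_Q$ and affine \emph{$Q$-coordinates} $(a_1,a_2)$ in which it equals $[-1,1]^2$. Let $tQ$ be its dilate about $x_Q$, and let $|\cdot|_Q$ be the norm with unit ball $Q-x_Q$. Define
\[
\sigma_Q=\Gamma(a_1)+\Gamma(a_2),\qquad\Var_Q(g)=\inf_{c\in\RR}\int_{2Q}|g-c|^2\sigma_Q .
\]
If $|\cdot|_Q\le\eta|\cdot|_{Q'}$, then $\sigma_Q\le2\eta^2\sigma_{Q'}$. The second difference
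\[
D_h\psi(x)=\tfrac12\big(\psi(x+h)+\psi(x-h)\big)-\psi(x)
\]
is even and convex in $h$. We often use the following observation. If $D_h\psi(x)\le t$, then at $x\pm h$ the function $\psi$ exceeds its tangent plane at $x$ by an amount in $[0,2t]$.

We call $Q$ \emph{balanced} if, for some $t>0$, we have $D_h\psi(x_Q)\le t$ when $|h|_Q\le4$, and $D_h\psi(x_Q)\ge t$ when $|h|_Q\ge C_*$. Here $C_*\ge16$ is an absolute constant, fixed in Lemma \ref{lem:cells}.

\begin{lemma}\label{lem:nest}
There is an absolute constant $C_0\ge1$ with the following property. If $Q,Q'$ are balanced and $2Q$ meets $2Q'$, then $|\cdot|_Q\le C_0|\cdot|_{Q'}$ or $|\cdot|_{Q'}\le C_0|\cdot|_Q$.
\end{lemma}

\begin{proof}
Assume that the corresponding numbers satisfy $t'\le t$. Take $x\in2Q\cap2Q'$ and $|h|_{Q'}\le1$. Then $D_h\psi(x)\le2t'$. The points $x_Q\pm h/2$ are the midpoints of $x\pm h$ and $2x_Q-x$. So
\[
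D_{h/2}\psi(x_Q)\le\tfrac12D_h\psi(x)+D_{x-x_Q}\psi(x_Q)\le2t .
\]
Hence $D_{h/8}\psi(x_Q)<t$, and $|h|_Q\le8C_*$.
\end{proof}

Let $U$ be the Legendre transform of $\psi$. We also regard functions of $x$ as functions of the dual variable $\xi=\nabla\psi(x)$, so that $x=\nabla U(\xi)$. Then $\Gamma(g)\,dx=\Gamma^*(g)\,d\xi$, where $\Gamma^*(g)=D^2U\,\nabla_xg\cdot\nabla_xg$. In particular, $\Gamma^*(e\cdot x)=U_{ee}$. The $\xi$-derivative in a unit direction $e$ satisfies $|\partial_eg|^2\le U_{ee}\Gamma^*(g)$. Hence, on a $\xi$-segment $I$ of direction $e$ on which $|\nabla U|\lesssim1$,
\begin{equation}\label{eq:line}
\int_IU_{ee}\lesssim1,\qquad(\operatorname{osc}_Ig)^2\lesssim\int_I\Gamma^*(g).
\end{equation}

\begin{lemma}\label{lem:dual}
Assume $\psi(0)=0$, and put $M=\{h:D_h\psi(0)\le1\}$ and $S=\{U\le2\}$. For $h\in\partial M$,
\[
\psi(h)\le\max_{\xi\in S}\xi\cdot h\le\psi(h)+2 .
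\]
If $M$ lies between two discs about $0$ of radii $\approx1$, then $S$ has diameter $\lesssim1$ and contains a disc of radius $\gtrsim1$. Inside $S$ we have $|\nabla U(\xi)|\le2/\operatorname{dist}(\xi,\partial S)$.
\end{lemma}

\begin{proof}
The upper bound is Young's inequality. For the lower bound, choose $t\in(0,1)$ such that $\xi=\nabla\psi(th)$ satisfies $\xi\cdot h=\psi(h)$. Convexity gives $\psi(th)\ge-t\psi(-h)$. Therefore $U(\xi)=t\psi(h)-\psi(th)\le2t\le2$.

It follows that $\xi\cdot h$ ranges over an interval of length between $2$ and $6$ on $S$. A planar convex set of width $\gtrsim1$ contains a disc of radius $\gtrsim1$. The gradient bound holds because $U$ is convex and $0\le U\le2$ on $S$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $4Q\subset x_Q+\{h:D_h\psi(x_Q)\le t\}\subset16Q$. Then $\Var_Q(g)\lesssim E(g;CQ)$ for all smooth $g$.
\end{lemma}

\begin{proof}
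Normalize so that $Q=[-1,1]^2$, $t=1$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $0\le\psi\le2$ on $4Q$, so $A=\nabla\psi(2Q)$ is bounded by an absolute constant. By Lemma \ref{lem:dual}, the set $S\ni0$ is bounded and contains a disc $4B$ of radius $4\rho\gtrsim1$.

We claim that $|\nabla U|\lesssim1$ on every segment from a point $\xi\in A$ to a point $\xi'\in2B$. Subtract from $U$ its tangent plane at $\xi$, which has bounded slope. The result is nonnegative, vanishes at $\xi$, and is $O(1)$ on $S$. So it is $O(\lambda)$ on the disc of radius $\lambda\rho$ about $\xi+\lambda(\xi'-\xi)$, for $0<\lambda\le1$. This proves the claim. In particular, all these segments lie in $\nabla\psi(CQ)$.

Averaging \eqref{eq:line} over the chords of $2B$ gives a constant $c$ with $\int_{2B}|g-c|^2d\xi\lesssim E(g;CQ)$. Cover $A$ by $O(1)$ small discs. For each of them choose two directions, at an angle $\gtrsim1$, such that every line through the disc in either direction meets $B$. Consider such a line $\ell$, with direction $e$. The convex hull $I$ of $\ell\cap(A\cup2B)$ satisfies \eqref{eq:line}, and $\ell\cap2B$ has length $\gtrsim1$. Hence
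\[
\int_{\ell\cap A}|g-c|^2U_{ee}\lesssim\int_{\ell\cap2B}|g-c|^2+\int_I\Gamma^*(g).
\]
Integrate over the parallel lines, and sum over the directions and the discs. This bounds $\int_A|g-c|^2\Delta U\,d\xi=\int_{2Q}|g-c|^2\sigma_Q$.
\end{proof}

\section{One refinement step}\label{app:refine}

Let $B_t$ be the disc of radius $t$ about the origin. This appendix proves the following statement.

\begin{proposition}\label{prop:step}
There are finitely many balanced parallelograms $R\subset B_C$ of diameter $\gtrsim1$, whose doubles have bounded overlap, and smooth functions $\chi_R\ge0$ on $B_1$, with the following properties. We have $\sum_R\chi_R^2=1$ on $B_1$. Each $\chi_R$ vanishes outside $R$ and has $C^2$ norm $\lesssim1$ in $R$-coordinates. For all smooth $g$,
\[
\sum_R\int_{2R}g^2\sigma_R\lesssim\int_{B_C}\big(\Gamma(g)+g^2\operatorname{tr}\sigma\big),\qquad\sum_R\Var_R(g)\lesssim E(g;B_C).
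\]
\end{proposition}

The second inequality does not follow by summing Lemma \ref{lem:local}, because the dilates $CR$ can overlap heavily. We first work in an infinite strip and then localize.

\subsection{The geometry of a strip}

Write $x=(z,w)$ and $y=\psi_w$. Then $(z,y)$ are global coordinates. If $\partial_z^y$ denotes the derivative at fixed $y$, then
\begin{equation}\label{eq:flow}
dz\,dy=\Gamma(z)\,dx,\qquad|\partial_z^yg|^2\,dz\,dy\le\Gamma(g)\,dx .
\end{equation}

Let $T=100$. For $s\in\RR$, let $\kappa(s)$ minimize $D_{(T,T\kappa)}\psi(0,s)$, and let $\delta(s)$ be the minimum. Define $\rho(s)>0$ by $D_{(0,\rho(s))}\psi(0,s)=\delta(s)$, and put
\[
u_s=w-s-\kappa(s)z,\qquad b(s)=\frac{\delta(s)}{\rho(s)},\qquad y(s)=\frac{\psi(0,s+\rho(s))-\psi(0,s-\rho(s))}{2\rho(s)} .
\]
These are continuous in $s$. The functions $\rho$ and $b$ lie between positive constants that depend on $\psi$, and $s\mapsto y(s)$ is onto $\RR$.

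By minimality, $\psi_w$ takes the same value at the two points of the line $u_s=0$ with $z=\pm T$. So both points move monotonically with $s$, and $|\kappa(s)-\kappa(s')|\le|s-s'|/T$. Hence
\begin{equation}\label{eq:lines}
0.9\le\frac{u_s-u_{s'}}{s'-s}\le1.1\quad\text{for }|z|\le10,\qquad\Gamma(u_{s'})\lesssim\Gamma(u_s)+|s-s'|^2\Gamma(z).
\end{equation}
Each point $x$ with $|z|\le10$ therefore lies on exactly one line $u_s=0$. We denote its parameter by $s(x)$.

The \emph{normalization at $s$} uses the coordinates $(z,u)$ with $u=u_s/\rho(s)$. It replaces $\psi$ by $\tilde\psi=(\psi-\text{affine})/\delta(s)$, chosen so that
\[
\tilde\psi(0,0)=0,\qquad\tilde\psi(\pm T,0)=\tilde\psi(0,\pm1)=1 .
\]
Write $\nabla\tilde\psi=(\tilde v,\tilde y)$, so that $y=y(s)+b(s)\tilde y$. This normalization divides the measures $\Gamma(g)\,dx$ by $b(s)$.

\begin{lemma}\label{lem:facts}
In the normalization at $s$:
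\begin{enumerate}
\item[(a)] If $|z|\le10$ and $|u|\le1/4$, then $|\tilde y|\le4$ and $|\tilde v|\lesssim1$.
\item[(b)] Let $|z|\le10$. If $\pm u\ge8$, then $\pm\tilde y\ge1/2$. If $|\tilde y|<1/2$, then $|\tilde v|\lesssim1$.
\item[(c)] There is a dual parallelogram $\Pi=\{|\tilde y|\le\frac12,\ |\tilde v-v_0(\tilde y)|\le c\}$ on which $|z|+|u|\le T'$. Here $v_0$ is affine with bounded slope, and $c>0$ and $T'\ge10$ are absolute constants.
\end{enumerate}
\end{lemma}

\begin{proof}
On the rhombus with vertices $(\pm T,0)$ and $(0,\pm1)$ we have $|\tilde\psi|\le1$. This gives (a).

The set $M$ of Lemma \ref{lem:dual} contains this rhombus. By the minimality of $\delta(s)$, it lies in $\{|z|\le T\}$. By convexity it then lies in $\{|u|\le2\}$. So $S\subset\{|\tilde v|\le3/T,\ |\tilde y|\le3\}$, and $S$ contains points $\xi_\pm$ with $\tilde y=\pm1$ and a disc of radius $\gtrsim1$. Let $\xi_0$ be the center of this disc. The segment $0.9[\xi_-,\xi_+]+0.1\xi_0$ crosses the band $|\tilde y|\le\frac12$ and stays at distance $\gtrsim1$ from $\partial S$. This gives (c).

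For (b), Young's inequality with $\xi_\pm$ gives $\tilde\psi\ge|u|-3$ when $|z|\le10$. Hence $u\tilde y\ge\tilde\psi(z,u)-\tilde\psi(z,0)\ge|u|-4$, which is the first assertion. For the second, evaluate the tangent plane at $(z,u)$ at the points $(\pm T,0)$. This gives $\tilde v(\pm T-z)\le1-\tilde\psi(z,u)+u\tilde y\le8$.
\end{proof}

Choose $\mathcal K\subset\RR$ so that the intervals $[s-100\rho(s),s+100\rho(s)]$, $s\in\mathcal K$, are disjoint. We do this greedily, taking a maximal family from each dyadic range of $\rho$, starting with the smallest. Put
\[
r(s)=\min_{s'\in\mathcal K}\big(\rho(s')+|s-s'|\big),\qquad\nu(x)=\Gamma(z)+\frac{\Gamma(u_s)}{r(s)^2}\bigg|_{s=s(x)} .
\]
The function $r$ is $1$-Lipschitz. By maximality, $r\le302\rho$.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
For $1\le h\le9$ and smooth $g$,
\[
\int_{|z|\le h}g^2\nu\lesssim\int_{|z|\le h+1}\big(\Gamma(g)+g^2\Gamma(z)\big).
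\]
\end{lemma}

\begin{proof}
We first show that for every $s$ and all $A_\pm\ge8\rho(s)$, with $\Omega=\{-A_-\le u_s\le A_+\}$,
\begin{equation}\label{eq:hardy1}
\int_{\Omega\cap\{|z|\le h\}}\frac{g^2\,\Gamma(u_s)}{\rho(s)^2+u_s^2}\lesssim\int_{\Omega\cap\{|z|\le h+1\}}\big(\Gamma(g)+g^2\Gamma(z)\big).
\end{equation}
Normalize at $s$, so that $\rho(s)=1$. Let $\zeta(z)$ be a cutoff which equals $1$ for $|z|\le h$ and $0$ for $|z|\ge h+1$. Let $\phi(\tilde y)$ increase from $0$ on $\tilde y\le-\frac12$ to $1$ on $\tilde y\ge0$. For $u\ge-8$ let $a(u)=(\frac1{u+9}-\frac1{A_++9})_+$, so that $a^2\le|a'|$.

By Lemma \ref{lem:facts}(b), the field $(g\zeta)^2\phi\,a\,\sigma\nabla u$ has compact support. We have $\dv(\sigma\nabla u)=0$ and $\Gamma(\tilde y,u)\,dx=d\tilde v\,d\tilde y$. Integrating the divergence of the field gives
\[
\int(g\zeta)^2\phi\,|a'|\,\Gamma(u)=\int(g\zeta)^2a\,\phi'\,d\tilde v\,d\tilde y+2\int g\zeta\,\phi\,a\,\Gamma(g\zeta,u).
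\]
By Cauchy--Schwarz, the last term is at most half of the left side plus a multiple of the right side of \eqref{eq:hardy1}. By Lemma \ref{lem:facts}(b), the middle term is at most $C\int_{-1/2}^0\sup_{|z|\le h+1}g^2\,d\tilde y$, and the level curves involved lie in $|u|\le8$. The one-dimensional Sobolev inequality and \eqref{eq:flow} bound this by the right side of \eqref{eq:hardy1}. This handles the part of $\Omega$ where $\tilde y\ge0$. The part where $\tilde y\le0$ is symmetric.

Now let $s\in\mathcal K$, and let its neighbors in $\mathcal K$ be $s-d_-$ and $s+d_+$. Consider the points $x$ with $s(x)\in[s-d_-/2,s+d_+/2]$. There $r(s(x))\approx\rho(s)+|u_s(x)|$, and so $\nu\lesssim\Gamma(z)+\Gamma(u_s)/(\rho(s)^2+u_s^2)$ by \eqref{eq:lines}. Apply \eqref{eq:hardy1} with $A_\pm=0.55d_\pm$ and sum over $s\in\mathcal K$. By \eqref{eq:lines}, each point of the strip lies in at most two of the sets $\Omega$.
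\end{proof}

Let $c_0=10^{-5}$. Choose $(s_i)_{i\in\mathbb Z}$ with $s_{i+1}=s_i+c_0r(s_i)$, and put
\[
R_i=\{|z|\le1,\ |u_{s_i}|\le2c_0r(s_i)\}.
\]
By \eqref{eq:lines}, the doubles $2R_i$ have bounded overlap, overlapping ones have comparable norms, and $\sigma_{R_i}\approx\nu$ on $2R_i$. Take a smooth bump which is positive exactly on $(-2,2)$. Evaluate it at $u_{s_i}/(c_0r(s_i))$, and normalize the resulting functions in $\ell_2$. This gives $\chi_i$ with $\sum_i\chi_i^2=1$ on $|z|\le1$, and with bounded $C^2$ norms in $R_i$-coordinates.

\begin{lemma}\label{lem:cells}
Each $R_i$ is balanced, for a suitable absolute constant $C_*$.
\end{lemma}

\begin{proof}
Write $s=s_i$ and $r=r(s)$. Let $t$ be the maximum of $D_h\psi(0,s)$ over $|h|_{R_i}\le4$. We must bound the convex set $M=\{h:D_h\psi(0,s)\le t\}$ in the norm $|\cdot|_{R_i}$. Since $r\le302\rho(s)$, the set $4R_i$ lies in the rhombus of the normalization at $s$. So $t\le\delta(s)$, and $M\subset\{|z|\le T\}$.

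Choose $s'\in\mathcal K$ with $r=\rho(s')+|s-s'|$, and let $t'=D_{(0,2r)}\psi(0,s')\ge\delta(s')$. The rhombus with vertices $(0,s')\pm(T,T\kappa(s'))$ and $(0,s'\pm2r)$ contains $4R_i$, so $t\le2t'$. Also $t'\le2D_{(0,3r)}\psi(0,s)$. Hence $D_{(0,12r)}\psi(0,s)\ge t$, and $M\cap\{z=0\}$ has radius at most $12r$. Since $M$ contains $\pm(4,4\kappa(s))$, convexity gives the required bound.
\end{proof}

\begin{lemma}[Poincar\'e inequality]\label{lem:poin}
Let $g$ be smooth on the strip $|z|\le T'$, and constant near each of its two ends. Then
\[
\sum_i\Var_{R_i}(g)\lesssim E_0:=E(g;\{|z|\le T'\}).
\]
\end{lemma}

\begin{proof}
\textbf{Part 1: Approximation by a step function of $y$.} Let $J(s)$ be the interval of length $b(s)$ centered at $y(s)$. For every interval $J'\subset J(s)$, there is a constant $c$ with
\begin{equation}\label{eq:band}
\int_{J'}\sup_{|z|\le T'}|g-c|^2\,dy\lesssim E(g;\{y\in J',\ |z|\le T'\}).
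\end{equation}
To see this, normalize at $s$. The part of $\Pi$ over $J'$ is a union of segments parallel to the graph of $v_0$. By \eqref{eq:line} and averaging, on one of them $(\operatorname{osc}g)^2$ is at most a multiple of the right side. Let $c$ be a value of $g$ on this segment. Every level curve with $y\in J'$ meets the segment at a point with $|z|\le T'$. So \eqref{eq:band} follows from \eqref{eq:flow}.

The open middle halves of the intervals $J(s)$ cover $\RR$. Choose a minimal locally finite subcover $(J_l^0)_{l\in\mathbb Z}$, in increasing order, and let $J_l$ be the corresponding full intervals. Choose $y_l\in J_l^0\cap J_{l+1}^0$. Let $J(t_l)$ be the shorter of $J_l,J_{l+1}$, and put $b_l=b(t_l)$ and $\rho_l=\rho(t_l)$. The longer of $J_l^0,J_{l+1}^0$ contains an interval $O_l$ of length $b_l/4$ with endpoint $y_l$, and $O_l\subset J_l\cap J_{l+1}$.

The intervals $J_l^0\cup O_{l-1}\cup O_l\subset J_l$ have bounded overlap. Let $c_l$ be their constants from \eqref{eq:band}, and put $d_l=c_{l+1}-c_l$. Only finitely many $d_l$ are nonzero. With $g_0=c_{-\infty}+\sum_ld_l1_{\{y>y_l\}}$, we get
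\[
\int_{|z|\le T'}|g-g_0|^2\Gamma(z)\lesssim E_0,\qquad\sum_lb_ld_l^2\lesssim E_0 .
\]
The second bound comes from comparing $c_l$ and $c_{l+1}$ on $O_l$.

Let $I_l=[y(t_l)-4b_l,\,y(t_l)+4b_l]$. The sets $O_l\subset I_l$ have bounded overlap, and $|O_l|\approx|I_l|$. Duality and the Hardy--Littlewood maximal inequality give $\int(\sum_l|d_l|1_{3I_l})^2dy\lesssim E_0$. In particular,
\begin{equation}\label{eq:schur}
\int\Big(\sum_l|d_l|1_{I_l}\Big)^2dy+\sum_{I_l\cap I_m\ne\emptyset}|d_l||d_m|\min\{b_l,b_m\}\lesssim E_0 .
\end{equation}

\textbf{Part 2: Straightening the steps.} Let $\eta$ increase smoothly from $0$ on $(-\infty,-\frac1{16}]$ to $1$ on $[\frac1{16},\infty)$. Put
\[
\eta_l=\eta(u_{t_l}/\rho_l),\qquad G=c_{-\infty}+\sum_ld_l\eta_l,\qquad P_l=\{|z|\le3,\ |u_{t_l}|\le\rho_l/8\}.
\]
Let $|z|\le3$. By Lemma \ref{lem:facts}(a) and the monotonicity of $y$ in $w$, we have $y\in I_l$ on $P_l$, and $\eta_l=1_{\{y>y_l\}}$ wherever $y\notin I_l$. Thus Part 1 gives
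\begin{equation}\label{eq:gG}
\int_{|z|\le3}|g-G|^2\Gamma(z)\lesssim E_0 .
\end{equation}

Apply Lemma \ref{lem:hardy} to a bump function of $u=u_{t_l}/\rho_l$ which equals $1$ for $|u|\le\frac18$ and vanishes for $|u|\ge\frac14$. In the normalization at $t_l$, the right side is at most $C\int_{|z|\le4,|u|\le1/4}\Delta\tilde\psi\lesssim1$, by Lemma \ref{lem:facts}(a). So $\int_{P_l}\nu\lesssim b_l$. By \eqref{eq:schur}, the function $\Phi=\sum_l|d_l|1_{P_l}$ satisfies $\int\Phi^2\nu\lesssim E_0$.

Since $r(t_l)\le302\rho_l$, \eqref{eq:lines} gives $\Gamma(\eta_l)\lesssim\nu1_{P_l}$ on $|z|\le3$. By the choice of $c_0$, it also shows that every $2R_i$ on which $\eta_l$ is nonconstant lies in $P_l$. So $\Gamma(G)\lesssim\Phi^2\nu$, and the oscillation of $G$ on $2R_i$ is at most $\min_{2R_i}\Phi$. Therefore
\[
E(G;\{|z|\le3\})+\sum_i\Var_{R_i}(G)\lesssim E_0 .
\]
Finally, Lemma \ref{lem:hardy} and \eqref{eq:gG} give $\int_{|z|\le2}|g-G|^2\nu\lesssim E_0$. This completes the proof.
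\end{proof}

\subsection{Localization}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Let $\Lambda$ be a large absolute constant, fixed below. For a point $x$, choose $t$ so that the longest vector in $M(x)=\{h:D_h\psi(x)\le t\}$ has length $\Lambda$. The \emph{axis} at $x$ is the line through $x$ in the direction of this vector. Let $a(x)\le\Lambda$ be the radius of $M(x)$ in the perpendicular direction. Let $Q(x)$ be the rectangle centered at $x$, with half-sides $\Lambda/8$ along the axis and $a(x)/8$ across it. By convexity, $4Q(x)\subset x+M(x)\subset16Q(x)$. So $Q(x)$ is balanced and satisfies Lemma \ref{lem:local}.

Rotate so that the axis at $0$ is the $z$-axis, and let $x_\pm=(0,\pm10)$. Suppose $a(x)\ge8(|x|+1)$ for some $x\in\{0,x_+,x_-\}$. Then $Q(x)\supset B_1$, and this single rectangle proves the proposition, with $\chi=1$.

Otherwise $a(0)<8$ and $a(x_\pm)<88$. Since $(T,0)\in M(0)$, the vectors $(T,T\kappa(0))$ and $(0,\rho(0))$ also lie in $M(0)$. Hence $|\kappa(0)|\le16/T$ and $\rho(0)\le8$. Take the parallelograms $R_i$ which meet $B_1$, with the functions $\chi_i$. Their doubles lie in $\{|z|\le2,\ |w|\le3\}$. The first inequality of the proposition is Lemma \ref{lem:hardy}, applied to $g$ times a cutoff in $w$.

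For the second inequality, let $\alpha$ be the angle between the axes at $0$ and at $x_\pm$. If $\sin\alpha\ge80/\Lambda$, then $Q(0)$ meets $Q(x_\pm)$, and Lemma \ref{lem:nest} gives $\Lambda\sin\alpha\lesssim1$. So $\alpha\lesssim1/\Lambda$ in either case. Let $Z_\pm$ be the set of points with $|z|\le T'$ within distance $a(x_\pm)/88$ of the axis at $x_\pm$. For $\Lambda$ large enough, $Z_\pm\subset2Q(x_\pm)\cap\{|w\mp10|\le2\}$.

Let $c_\pm$ attain $\Var_{Q(x_\pm)}(g)$. Define $\tilde g$ on the strip $|z|\le T'$ to equal $g$ between $Z_-$ and $Z_+$, and to equal $c_\pm$ beyond $Z_\pm$. Across $Z_\pm$, interpolate with a smooth cutoff $\zeta$ such that $\Gamma(\zeta)\lesssim\sigma_{Q(x_\pm)}$. Lemma \ref{lem:local} gives $E(\tilde g;\{|z|\le T'\})\lesssim E(g;B_C)$. Now apply Lemma \ref{lem:poin} to $\tilde g$.
\end{proof}

\section{The frame and the proof of the energy inequality}\label{app:frame}

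\subsection{A tree of cells}

Fix $K=16C_0$. Given a parallelogram $P$, take a smooth lattice partition $\sum_m\zeta_m^2=1$, where $\zeta_m\ge0$ is supported in a disc of small absolute radius in $P$-coordinates. Apply Proposition \ref{prop:step}, rescaled, to each disc that meets $P$, and multiply the resulting functions by $\zeta_m$. We call the resulting parallelograms $R$ the \emph{children} of $P$, and again write $\chi_R$ for their functions.

If the radius is small enough, every child satisfies $KR\subset2P$, and it has diameter $\gtrsim1$ in $P$-coordinates. The doubles of the children have bounded overlap. We have $\sum_R\chi_R^2\le1$, with equality on $P$. Finally,
\begin{equation}\label{eq:children}
\sum_R\int_{2R}\big(\Gamma(g)+g^2\sigma_R\big)\lesssim\int_{2P}\big(\Gamma(g)+g^2\sigma_P\big),\qquad\sum_R\Var_R(g)\lesssim E(g;2P).
\end{equation}

As \emph{roots}, take a lattice of overlapping squares of a large side $\varrho$, with a smooth partition $\sum_P\chi_P^2=1$. Taking children repeatedly gives a forest, whose nodes we call \emph{cells}. No constant below depends on $\varrho$.

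Different branches can shrink at different rates, so generation is not a good measure of scale. Write $Q\prec Q'$ if $KQ\subset2Q'$. This implies $2Q\subset2Q'$ and $|\cdot|_{Q'}\le\frac12|\cdot|_Q$. The \emph{height} $n(Q)$ of a non-root cell is the largest $n$ for which there is a chain $Q=Q_0\prec\dots\prec Q_n$ of non-root cells, from any branches. It is finite, since all cells have diameter $\lesssim\varrho$. Roots have height $-1$.

\begin{lemma}\label{lem:height}
Let $Q,Q'$ be non-root cells whose doubles meet. If $n(Q)\ge n(Q')+2$, then $|\cdot|_{Q'}\lesssim2^{n(Q')-n(Q)}|\cdot|_Q$.
\end{lemma}

\begin{proof}
Take a longest chain starting at $Q$, and let $i=n(Q)-n(Q')-2$. Then $2Q_i$ meets $2Q'$. Suppose that $|\cdot|_{Q_i}\le C_0|\cdot|_{Q'}$. Then
\[
KQ'\subset\big(2+(K+2)C_0\big)Q_i\subset\tfrac14K^2Q_i\subset KQ_{i+1}\subset2Q_{i+2}.
\]
This gives $n(Q')\ge n(Q)-i-1=n(Q')+1$, which is absurd. So Lemma \ref{lem:nest} gives $|\cdot|_{Q'}\le C_0|\cdot|_{Q_i}\le C_02^{-i}|\cdot|_Q$.
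\end{proof}

Children have diameter $\gtrsim1$ in the coordinates of their parent. It follows that $n(P)<n(R)\le n(P)+C$ for every child $R$ of $P$. For a root $P$, this uses instead that all cells have diameter $\lesssim\varrho$. It also follows that $|\cdot|_R\lesssim2^{n(R)-n(Q)}|\cdot|_Q$ for every ancestor $R$ of $Q$. Taking products over the ancestors of $Q$, including $Q$ and its root, define
\[
\Theta_Q=\prod_R\chi_R^2,\qquad\pi_Q=\prod_R\Big(\sup_{2Q}\chi_R+2^{(n(R)-n(Q))/2}\Big)^2,\qquad m_Q=\pi_Q\int_{2Q}\sigma_Q .
\]
The function $\Theta_Q\le\pi_Q$ is supported in $Q$, and it is the sum of the functions $\Theta_R$ of its children. Also $\pi_R\le4\pi_Q$ for each child $R$.

\begin{lemma}\label{lem:weights}
In $Q$-coordinates, $\sqrt{\Theta_Q}$ has $C^2$ norm $\lesssim\sqrt{\pi_Q}$. For every $n$, we have $\sum_{n(Q)=n}\pi_Q1_{2Q}\lesssim1$.
\end{lemma}

\begin{proof}
In $Q$-coordinates, the first and second derivatives of $\chi_R$ are $O(2^{n(R)-n(Q)})$. This is at most $C2^{(n(R)-n(Q))/2}$ times the factor of $R$ in $\sqrt{\pi_Q}$. These ratios are summable over the ancestors, so the product rule gives the first claim.

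Fix $x$ and $n$. If $x\in2Q$ and $n(Q)=n$, the factor of $R$ in $\pi_Q$ is at most $(\chi_R(x)+C2^{(n(R)-n)/2})^21_{2R}(x)$. The sum of this bound over the children of a cell of height $l<n$ is at most $1+C2^{(l-n)/2}$. Its sum over the roots is $O(1)$. Heights increase strictly along branches. By induction from the descendants upward, the total is at most $C\prod_{i\ge1}(1+C2^{-i/2})\lesssim1$.
\end{proof}

Fix a large absolute integer $M$. Let $\QQ_0$ be the set of roots. For $j\ge1$, let $\QQ_j$ consist of the first cell of height at least $jM$ on each branch. Then $\sum_{Q\in\QQ_j}\Theta_Q=1$. The heights in $\QQ_j$ differ from $jM$ by $O(1)$, so $\sum_{Q\in\QQ_j}\pi_Q1_{2Q}\lesssim1$. For $j\ge1$ put
\[
\nu_j(x)=\max\{\sigma_Q(x):x\in Q\in\QQ_j\},\qquad A_j(g)=E(g)+\int g^2\nu_j .
\]
By Lemma \ref{lem:height}, we can choose $M$ so that $\sigma_{Q'}\ge4\sigma_Q$ whenever $j\ge1$, $Q\in\QQ_j$, $Q'\in\QQ_{j+1}$ and their doubles meet. Thus $\nu_{j+1}\ge4\nu_j$, and $\nu_{j+1}\ge\sigma_Q$ on $2Q$ for $Q\in\QQ_j$.

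\begin{lemma}[Jackson and Bernstein inequalities]\label{lem:JB}
For smooth $g$,
\begin{align}
\sum_{Q\in\QQ_j}\pi_Q\Var_Q(g)&\lesssim E(g)&&(j\ge1),\label{eq:J}\\
\int_Qg^2\nu_{j+2}&\lesssim\int_{2Q}\big(\Gamma(g)+g^2\sigma_Q\big)&&(Q\in\QQ_j,\ j\ge0).\label{eq:B}
\end{align}
Moreover, $A_{j+1}(g)\lesssim A_j(g)$ for $j\ge2$, and $A_2(g)\lesssim E(g)+\varrho^{-2}\int g^2\operatorname{tr}\sigma$.
\end{lemma}

\begin{proof}
For \eqref{eq:J}, group the cells by their parents, and use \eqref{eq:children} and Lemma \ref{lem:weights}. For \eqref{eq:B}, note that the descendants $R\in\QQ_{j+3}$ of $Q$ cover $Q$, and that $\nu_{j+2}\le\sigma_R$ on $R$. They lie $O(1)$ generations below $Q$, so we can iterate \eqref{eq:children}. Multiplying \eqref{eq:B} by $\pi_Q\ge\Theta_Q$ and summing over $\QQ_j$ gives the last two claims.
\end{proof}

In particular, each $A_j$ with $j\ge2$ defines an equivalent inner product on $H^1(\RR^2)$.

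\subsection{The lower frame bound}

\begin{lemma}\label{lem:lower}
For $\mu\in C_c^\infty(\RR^2)$ and $f\in H^1(\RR^2)$,
\[
\Big(\int f\mu\Big)^2\lesssim A_2(f)\sum_Q\frac1{m_Q}\Big(\int\Theta_Q\mu\Big)^2 .
\]
\end{lemma}

\begin{proof}
For $j\ge2$, let $u_j\in H^1$ satisfy $A_j(u_j,g)=\int g\mu$ for all $g$. Put
\[
e_j=\int u_j\mu,\qquad d_j=\int u_j^2\nu_j,\qquad a_j=\sum_{Q\in\QQ_j}\frac1{m_Q}\Big(\int\Theta_Q\mu\Big)^2 .
\]
Since $(\int f\mu)^2\le A_2(f)\,e_2$, it suffices to prove $e_2\lesssim\sum_ja_j$. We have $e_j\le\int\mu^2/\nu_j\to0$. For $i<j$, expanding the square gives
\begin{equation}\label{eq:drop}
e_i-e_j=A_i(u_i-u_j)+\int u_j^2(\nu_j-\nu_i).
\end{equation}
With $i=j-1$, this shows that $\sum_{j\ge3}d_j\le\frac43e_2$.

Let $g\in C_c^\infty$. Let $c_Q$ be its $\sigma_Q$-weighted mean on $2Q$, and put $G=\sum_{Q\in\QQ_j}c_Q\Theta_Q$. Then
\[
\int u_jg\,\nu_j=\int G\mu+\int u_j(g-G)\nu_j+\int u_j\operatorname{tr}(\sigma D^2G).
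\]
We estimate the three terms in turn.
\begin{itemize}
\item We have $\sum_Qm_Qc_Q^2\lesssim\int g^2\nu_{j+1}$. So the first term is $\lesssim(a_jA_{j+1}(g))^{1/2}$ in absolute value.
\item We have $|g-G|^2\le\sum_Q\pi_Q1_Q|g-c_Q|^2$. Applying \eqref{eq:B} to $g-c_Q$, and then \eqref{eq:J}, gives $\int|g-G|^2\nu_j\lesssim E(g)$. So the second term is $\lesssim(d_jE(g))^{1/2}$.
\item Since $\sum_QD^2\Theta_Q=0$, Lemma \ref{lem:weights} gives $|\operatorname{tr}(\sigma D^2G)|\lesssim\sum_Q\pi_Q1_Q|c_Q-g|\sigma_Q$. By Cauchy--Schwarz and \eqref{eq:J}, the third term is $\lesssim(d_jE(g))^{1/2}$.
\end{itemize}
By density, for all $g\in H^1$,
\begin{equation}\label{eq:weak}
\Big|\int u_jg\,\nu_j\Big|\lesssim\big(a_jA_{j+1}(g)\big)^{1/2}+\big(d_jE(g)\big)^{1/2}.
\end{equation}

Let $\ell\ge1$ be an integer, $j\ge3$, $i=\max\{2,j-\ell\}$ and $g=u_i-u_j$. Then $A_i(g)=\int u_jg(\nu_j-\nu_i)$. We also have $|\int u_jg\,\nu_i|\le(d_jA_i(g))^{1/2}$ and $A_{j+1}(g)\le C^{\ell+1}A_i(g)$. So \eqref{eq:weak} gives $A_i(g)\lesssim C^\ell a_j+d_j$, and \eqref{eq:drop} gives
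\[
e_i-e_j\lesssim C^\ell a_j+d_j .
\]
The implied constant does not depend on $\ell$. Sum over $j\ge3$. Each consecutive difference of the sequence $(e_j)$ is counted $\ell$ times, so
\[
\ell e_2\lesssim C^\ell\sum_ja_j+e_2 .
\]
Choosing $\ell$ to be a large absolute constant finishes the proof.
\end{proof}

\subsection{The vector-valued upper frame bound}

Let $B=L^\tau(\mathcal E)$ with $1<\tau\le2$, and put $\lambda=1/(\tau-1)$. We use the martingale cotype inequality \cite{Pi,BCL}: every $B$-valued martingale $(M_i)_{i\le N}$ satisfies
\begin{equation}\label{eq:mart}
\sum_i\EE\|M_{i+1}-M_i\|_B^2\lesssim\lambda\,\EE\|M_N\|_B^2 .
\end{equation}

Consider a finite rooted tree with a measure space at each leaf. Let $X_Q$ be the disjoint union of the spaces below the node $Q$, and fix scalar functions $w_1,w_2\in L^2(X_{\mathrm{root}})$. For an internal node $Q$, let $\mathcal D_Q$ be the space of functions supported on $X_Q$ which are orthogonal to $w_1,w_2$, and which on each child's space are linear combinations of $w_1,w_2$.

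\begin{lemma}\label{lem:rank2}
If $F\in L^2(X_{\mathrm{root}};B)$ and $h_Q\in\mathcal D_Q$ have norm at most $1$, then $\sum_Q\|\int Fh_Q\|_B^2\lesssim\lambda^2\|F\|_{L^2(B)}^2$.
\end{lemma}

\begin{proof}
Let $P_Q$ be the orthogonal projection onto the span of $w_11_{X_Q}$, and put $\Delta_Q=\sum_{R\text{ child of }Q}P_R-P_Q$. These projections are conditional expectations of $F/w_1$ for the measure with density $w_1^2$, multiplied by $w_1$. So \eqref{eq:mart} gives
\begin{equation}\label{eq:rank1}
\sum_Q\|\Delta_QF\|_{L^2(B)}^2\lesssim\lambda\|F\|_{L^2(B)}^2 .
\end{equation}

Enlarge the tree by giving each internal node $Q$ a new leaf $Q^*$, which carries a copy of $X_Q$. Define $\mathcal TF$ to be $\Delta_QF$ on $Q^*$, and $F-P_QF$ on each old leaf $Q$. By \eqref{eq:rank1}, $\|\mathcal TF\|^2\lesssim\lambda\|F\|^2$. On scalar functions orthogonal to $w_1$, the map $\mathcal T$ is an isometry. Moreover, $\int Fh_Q=\int\mathcal TF\,\mathcal Th_Q$.

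The function $\mathcal Th_Q$ is supported below $Q$ and is orthogonal to $\mathcal Tw_2$. Below each old child of $Q$ it is a multiple of $\mathcal Tw_2$, because $\mathcal Tw_1=0$. Remove its component on $Q^*$ which is orthogonal to $\mathcal Tw_2$. What remains lies in the range of $\Delta_Q'$, the analogue of $\Delta_Q$ for the enlarged tree and the function $\mathcal Tw_2$. Hence
\[
\Big\|\int Fh_Q\Big\|_B\le\|\Delta_QF\|_{L^2(B)}+\|\Delta_Q'\mathcal TF\|_{L^2(B)} .
\]
Square, sum over $Q$, and apply \eqref{eq:rank1} in both trees.
\end{proof}

\begin{lemma}\label{lem:upper}
For a smooth compactly supported vector field $V$ with components in $B$,
\[
\sum_Q\frac1{m_Q}\Big\|\int\Theta_Q\dv V\Big\|_B^2\lesssim\lambda^2\sum_{i=1}^2\int\|(\sigma^{-1/2}V)_i\|_B^2 .
\]
\end{lemma}

\begin{proof}
Regard vector fields as functions on $\RR^2\times\{1,2\}$, and give the cell $Q$ the measure $\Theta_Q\,dx$ on each copy of $\RR^2$. Let $F=\sigma^{-1/2}V$, and let $w_1,w_2$ be the columns of $\sigma^{1/2}$. The measure of a cell is the sum of the measures of its children. So every finite truncation of each rooted tree fits the setting of Lemma \ref{lem:rank2}. Let $b_R$ be the supremum of $\|\int Fh\|_B$ over $h$ in the unit ball of $\mathcal D_R$. By the lemma, $\sum_Rb_R^2$ is at most a multiple of the right side above.

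Fix $Q$, and let $h=\sigma^{1/2}\nabla\Theta_Q/\Theta_Q$. Then $\int\Theta_Q\dv V=-\int\Theta_Q\,F\cdot h$. Since $\sigma$ is divergence free, $\int\sigma\nabla\Theta_Q=0$. So $h$ is orthogonal to $w_1,w_2$ in $L^2(\Theta_Q)$. Let $\mathcal G_l(Q)$ be the set of cells $l$ generations below $Q$. We claim that
\begin{equation}\label{eq:approx}
\sum_{R\in\mathcal G_l(Q)}\operatorname{dist}_{L^2(\Theta_R)}\big(h,\operatorname{span}\{w_1,w_2\}\big)^2\lesssim2^{-l/3}m_Q .
\end{equation}

Work in $Q$-coordinates, and put $\chi=\sqrt{\Theta_Q/\pi_Q}$, so that $h=2\sigma^{1/2}\nabla\chi/\chi$. The function $\chi$ is nonnegative and has bounded $C^2$ norm, so $|\nabla\chi|^2\lesssim\chi$. Each $R\in\mathcal G_l(Q)$ has diameter $\lesssim2^{-l}$. If $\chi\ge2^{-l/3}$ on $R$, then $\nabla\chi/\chi$ oscillates by $O(2^{-l/3})$ there, and we approximate it by a constant. Otherwise $\chi\lesssim2^{-l/3}$ on $R$, and we approximate $h$ by zero. In both cases the squared error is $\lesssim2^{-l/3}\pi_Q\int_{\{\Theta_Q>0\}}(\Theta_R/\Theta_Q)\sigma_Q$. Summing over $R$ proves \eqref{eq:approx}.

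By \eqref{eq:approx}, the function $h$ is the orthogonal sum of its components in the spaces $\mathcal D_R$, for $R\in\mathcal G_l(Q)$ and $l\ge0$. The components of generation $l$ have total squared norm $\lesssim2^{-l/3}m_Q$. Two applications of Cauchy--Schwarz give
\[
\frac1{m_Q}\Big\|\int\Theta_Q\dv V\Big\|_B^2\lesssim\sum_{l\ge0}2^{-l/6}\sum_{R\in\mathcal G_l(Q)}b_R^2 .
\]
Sum over $Q$. For each $R$ and $l$, at most one $Q$ has $R\in\mathcal G_l(Q)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:energy}]
Take $\lambda=\log(3|\mathcal E|)\approx\log k$, so that $\|\cdot\|_B\le e\|\cdot\|_{L^1(\mathcal E)}$. Let $V=(V_\eps)_{\eps\in\mathcal E}$. By \eqref{eq:khin} and Lemma \ref{lem:upper},
\[
\sum_{j=1}^k\sum_Q\frac1{m_Q}\Big(\int\Theta_Q\mu_j\Big)^2\lesssim\sum_Q\frac1{m_Q}\Big\|\int\Theta_Q\dv V\Big\|_B^2\lesssim(\log k)^2\int\big(\EE_{\mathcal E}|\sigma^{-1/2}V_\eps|\big)^2 .
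\]
Apply Lemma \ref{lem:lower} to each pair $f_j,\mu_j$, and sum using Cauchy--Schwarz. This proves the proposition with $A_2(f_j)$ in place of $E(f_j)$. By Lemma \ref{lem:JB}, $A_2(f_j)\lesssim E(f_j)+\varrho^{-2}\int f_j^2\operatorname{tr}\sigma$. Letting $\varrho\to\infty$ completes the proof.
\end{proof}

\end{document}
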